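# Exact Uniform Convergence Rates for the Diffusion Function over the Entire Sample Path: A Passage Inequality Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the diffusion function uniformly over every point that the process visits, with no trimming and no mixing or recurrence condition. The drift is bounded, and the diffusion function is bounded, elliptic and Hölder of order $s$. The sampling interval is $\Delta\to0$, and the time span $T=\Delta^{-\gamma+o(1)}$ is bounded away from zero. We determine the minimax error in probability, including its exact constant, in two cases: scalar processes with any $s>0$ and $\gamma>0$, and processes of dimension $d\ge2$ with $s\le1$ and $\gamma\ge0$. In both cases the rate is $(\Delta\log^2(1/\Delta))^{s/(2s+2)}$, and the constant solves an $L_1$ extremal problem. For $s\le1$, a Nadaraya-Watson estimator with a deterministic bandwidth attains the constant. For scalar processes with smooth unbounded coefficients, under a growth condition, we construct an estimator that keeps the trimmed bound of Kanaya (2015) and also has a rate over the entire path.

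*Keywords:* Diffusion process; uniform convergence; kernel estimation; minimax constant; thin points.

*JEL codes:* C14; C32; C58.

## 1 Introduction

This paper concerns the nonparametric estimation of the diffusion function $a:=\sigma\sigma^\top$ in the $d$-dimensional equation
$$dX(t)=\mu(X(t))\,dt+\sigma(X(t))\,dW(t).\tag{1}$$
The data are $X_j:=X(j\Delta)$, $j=0,\dots,n$, and $T:=n\Delta$. With $Y_j:=(X_{j+1}-X_j)(X_{j+1}-X_j)^\top/\Delta$, the Nadaraya-Watson (NW) type estimator is
$$\tilde a(x):=\frac{\sum_{j<n}K((X_j-x)/h)\,B(X_j)\,Y_j}{\sum_{j<n}K((X_j-x)/h)\,B(X_j)}.\tag{2}$$
The choice $B\equiv1$ goes back to Florens-Zmirou (1993). The damping function $B$ is due to Kanaya (2015).

Kanaya's Theorem 5 treats a stationary, mixing scalar process with invariant density $\pi$, observed over a long span. It states that
$$\sup_{|x|\le c_n}|\tilde a(x)-a(x)|=O_p\Big(\delta_n^{-1}\Big[h^2+\Delta\log(1/\Delta)+\sqrt{\tfrac{\log n}{nh}}\Big]\Big),\qquad \delta_n:=\inf_{|x|\le c_n}B(x)\pi(x),\tag{3}$$
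provided that this rate tends to zero. The penalty $\delta_n^{-1}$ forces trimming. Even for the Ornstein-Uhlenbeck process, the bound diverges once $[-c_n,c_n]$ contains the sample. Kanaya also raises the fixed-span, multivariate and non-ergodic cases as open directions.

Bu, Kim and Wang (2023) remove stationarity and obtain uniform rates for recurrent diffusions over a growing span. Hoffmann (1999, 2001) obtains minimax rates for integral losses on a fixed span, where the local time is bounded below. Chorowski (2018) and Hoffmann and Ray (2022) work on bounded domains, and Ella-Mintsa (2026) bounds quadratic risks for ergodic processes on unbounded ones. The closest result on the size of the domain is that of Duffy (2015) for cointegrating regression, whose domains contain any prescribed fraction, less than one, of the sample.

We drop trimming altogether and study
$$\mathcal E(\hat a):=\sup_{0\le t\le T}\|\hat a(X(t))-a(X(t))\|,$$
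where $\|\cdot\|$ is the operator norm. Suppose that the drift is bounded and that $a$ is elliptic, bounded by $A$, and $s$-Hölder with constant $L$. Let $T=\Delta^{-\gamma+o(1)}$ be bounded away from zero. We show that the minimax value of $\mathcal E$, in probability, is asymptotic to
$$L^{1/(s+1)}\Big(\frac{\sqrt2\,A^{3/2}\,\vartheta_0}{I_s}\,\sqrt\Delta\,\log\frac1\Delta\Big)^{s/(s+1)},\qquad 
\vartheta_0:=\begin{cases}\gamma,&d=1,\\ \gamma+\frac1{s+1},&d\ge2.\end{cases}\tag{4}$$
This holds for $d=1$, $\gamma>0$ and all $s>0$, and for $d\ge2$, $\gamma\ge0$ and $s\le1$. The constant $I_s$ is defined in (5), and equals $2s/(s+1)$ for $s\le1$. To our knowledge, neither this rate nor this constant was previously known for estimation over the entire path.

The error is decided at places that the process crosses unusually fast and never revisits. For Brownian motion in dimension $d\ge2$, Dembo, Peres, Rosen and Zeitouni (2000) showed that the least occupied balls of radius $h$ centered on the path have occupation time of order $h^2/\log(1/h)$. One logarithm in the squared rate comes from these thin points, and the other from maximizing the noise over them. Since the same increments generate the design and the noise, we bound both in a single exponential inequality.

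Several ingredients are classical. The kernel $(1-|u|^s)_+$, priors with independent signs, and the link with optimal recovery come from Korostelev (1993) and Donoho (1994), whose constant solves an $L_2$ extremal problem. Our exponential weights are in the manner of Agmon (1982), and Lemma 4 is the first step of Levi's parametrix method (Friedman, 1964). The proofs use no result of Kanaya (2015). In particular, the global modulus of continuity in Theorem 6 of that working paper cannot hold as stated, because Brownian increments of a fixed length are unbounded over $[0,\infty)$.

Section 2 gives the framework, Section 3 two results on the path, and Section 4 the convergence theorems. Section 5 concludes. Proofs are in the Appendix.

## 2 Framework

Let $\underline s$ be the largest integer strictly below $s$, and let
$$[f]_s:=\sup_{x\ne y}\frac{\|f^{(\underline s)}(x)-f^{(\underline s)}(y)\|}{|x-y|^{s-\underline s}}.$$
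We always take $s\le1$ when $d\ge2$. Fix $L,M>0$ and $0<\underline A<A$. The class $\mathcal P$ consists of the laws of solutions to (1), with any initial distribution, that satisfy:

**A1.** $\mu$ is measurable and $|\mu|\le M$.

**A2.** $\underline AI\le a\le AI$ and $[a]_s\le L$.

The abbreviation "w.h.p." means with probability tending to one, uniformly over $\mathcal P$. The damping function satisfies the next condition, which allows $B\equiv1$ and is implied by Kanaya's condition (32).

**B1.** $B>0$ and $\log B$ is Lipschitz.

Define
$$I_s:=\inf\Big\{\int_{\mathbb R}|g|:\ g(0)=1,\ [g]_s\le1\Big\}.\tag{5}$$
For $s\le1$ the minimizer is $(1-|u|^s)_+$. For every $s$ we have $I_s>0$ (see the proof of Lemma 3), and rescaling gives
$$|g(0)|\le(\|g\|_1/I_s)^{s/(s+1)}\quad\text{whenever }[g]_s\le1.\tag{6}$$

**Asymptotic Scheme:** Let $\Delta\to0$ and $\Lambda:=\log(1/\Delta)$. We assume $\inf_nT>0$ and $(\log T)/\Lambda\to\gamma\in[0,\infty)$, so a fixed span is allowed. Fix $\vartheta>0$ with $\vartheta\ge\vartheta_0$, and set
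$$\ell:=\vartheta\Lambda,\qquad h:=\Big(\frac{\sqrt2A^{3/2}\sqrt\Delta\,\ell}{LI_s}\Big)^{1/(s+1)},\qquad \lambda:=Lh^s.$$
For $\vartheta=\vartheta_0$, $\lambda$ is the quantity (4).

## 3 Passages and Extremes of the Path

In this section and in the Appendix we take $A=1$. This is achieved by a linear change of time, since the proofs use only $\ell/\Lambda\to\vartheta$. Put
$$\epsilon:=\sqrt\Delta/h,\qquad \kappa:=\lambda/\epsilon=\sqrt2\,\ell/I_s.$$
Thus $\kappa\asymp\Lambda$, while $\epsilon$ and $\lambda$ decay like powers of $\Delta$. For a unit vector $e$, let $\xi_j:=e^\top(Y_j-a(X_j))e$.

**Lemma 1** (Passage Inequality). *Fix $e$, $\omega>0$ and $\delta\in(0,1)$. Let $v:\mathbb R^d\to\mathbb R$ be a bounded Borel function with compact support, whose nonzero values are bounded away from zero. Let $\psi$ be smooth and nonconstant, with $|\nabla\psi|\le(1-\delta)|v|$ and with $\nabla\psi$ supported in a compact subset of the interior of $\{v\ne0\}$.*

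*For $x\in\mathbb R^d$, write $U_j:=(X_j-x)/h$ and $v_j:=v(U_j)$. Let $\Pi(x)$ be the number of passages of $U_0,\dots,U_n$, in either direction, between $\{\psi=\min\psi\}$ and $\{\psi=\max\psi\}$. Then w.h.p., for all $x\in\omega h\mathbb Z^d$,*
$$\frac\lambda2\sum_{j<n}v_j\xi_j-\frac{\lambda^2}2\sum_{j<n}v_j^2+\frac\kappa{\sqrt2}\,\Pi(x)\,\operatorname{osc}\psi\le(1+\delta)\ell,\tag{7}$$
*where $\operatorname{osc}\psi:=\max\psi-\min\psi$. If $\vartheta\ge\gamma+1/(s+1)$, this also holds with $\underline A=0$.*

The third term in (7) comes from the fact that the path must travel to reach a point. It does not involve the number of observations near that point.

For $d=1$, let $\mathcal R:=[\min_jX_j,\max_jX_j]$. Divide the line into bins $[b\omega h,(b+1)\omega h)$, $b\in\mathbb Z$, and call a bin *usable* if its closure lies in $\mathcal R$. Let $N_b$ be the number of $j<n$ with $X_j$ in bin $b$. The next lemma shows that the ends of the range are not among the thinnest places.

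**Lemma 2.** *Let $d=1$, and fix $\omega\in(0,1)$ and $R\ge2$. Then w.h.p., every usable bin within distance $2Rh$ of an endpoint of $\mathcal R$ has $N_b\ge\frac12\epsilon^{-2}\Lambda^{-1/2}$.*

## 4 Uniform Convergence Rates over the Entire Path

**Theorem 1** (NW Estimator). *Suppose that A1, A2 and B1 hold, with $s\le1$ and any $d\ge1$. Let $\tilde a$ be the estimator (2) with $K(u)=(1-|u|^s)_+$ and the bandwidth $h$ of Section 2. For every $\eta>0$, w.h.p.,*
$$\mathcal E(\tilde a)\le(1+\eta)\lambda.$$

To use higher smoothness when $d=1$, we fit bin averages. Given $\eta>0$, take $R$ and $\omega$ from Lemma 3 in the Appendix; they depend only on $s$ and $\eta$. Let $\bar Y_b$ and $\nu_b(f)$ be the averages of $Y_j$ and $f(X_j)$ over the $j<n$ with $X_j$ in bin $b$.

For $x$ within $\omega h$ of $\mathcal R$, let $\mathcal B(x)$ be the set of usable bins contained in $[x-Rh,x+Rh]$, and put
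$$\varepsilon(x):=\begin{cases}(1+\eta)I_s\lambda,&\text{if }[x-Rh,x+Rh]\subset\mathcal R,\\ \lambda\Lambda^{-1/8},&\text{otherwise.}\end{cases}$$
Let $\mathcal I(x)$ be the closure of the interval
$$\Big\{f(x):\ [f]_s\le L,\ \ \omega\sum_{b\in\mathcal B(x)}|\bar Y_b-\nu_b(f)|\le\varepsilon(x)\Big\}.\tag{8}$$
Let $\hat a(x)$ be its midpoint, or zero if there is no midpoint.

**Theorem 2** (Scalar Processes). *Suppose that A1 and A2 hold, with $d=1$ and any $s>0$. Then w.h.p., for all $x$ within $\omega h$ of $\mathcal R$, the interval $\mathcal I(x)$ contains $a(x)$ and has length at most $2(1+\eta)\lambda$. In particular, $\mathcal E(\hat a)\le(1+\eta)\lambda$ w.h.p.*

No estimator improves on these bounds.

**Theorem 3** (Lower Bound). *Suppose that either $d=1$, $s>0$ and $\gamma>0$, or $d\ge2$, $s\le1$ and $\gamma\ge0$. Let $\vartheta=\vartheta_0$. For every $\eta\in(0,1)$,*
$$\inf_{\hat a}\ \sup_{P\in\mathcal P}P\big(\mathcal E(\hat a)>(1-\eta)\lambda\big)\to1,$$
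*where the infimum is over all estimators based on $X_0,\dots,X_n$.*

For example, let $s=1$ and $d\ge2$, with $T$ fixed. The minimax error is then asymptotic to $(LA^{3/2}\sqrt{\Delta/2}\,\log(1/\Delta))^{1/2}$ in every such dimension.

**Unbounded Coefficients:** We now replace A1 and A2 by local conditions, as in the setting of (3).

**Theorem 4.** *Let $X$ be a non-explosive scalar solution to (1), observed over a span $T\ge1$. Suppose that $\mu$ is locally Lipschitz, $\sigma>0$, and $a$ is $s$ times continuously differentiable for an integer $s\ge1$. Let $\bar x_n>0$ satisfy $P(\max_{t\le T}|X(t)|\le\bar x_n)\to1$. Let $\Gamma_n\ge1$ bound $|\mu|$ and $|a^{(i)}|$, $0\le i\le s$, on $[-\bar x_n-1,\bar x_n+1]$, and suppose that $\Gamma_n\Delta=O(n^{-c_1})$ for some $c_1>0$.*

*Given any estimator $\bar a$, there is an estimator $\check a$, constructed from $\bar a$, the data and $(s,\Gamma_n,c_1)$, such that:*

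*(i) $\mathcal E(\check a)=O_p\big(\Gamma_n(\Gamma_n\Delta\log^2n)^{s/(2s+2)}\big)$;*

*(ii) with probability tending to one, $|\check a(x)-a(x)|\le|\bar a(x)-a(x)|$ for all $x\in\mathbb R$.*

Take $\bar a$ to be Kanaya's damped estimator. By (ii), $\check a$ inherits (3) whenever (3) holds, and (i) adds a rate on the part of the path that (3) excludes. Under the conditions of Kanaya's Theorem 5, we may take $s=3$, and $\Gamma_n$ is polynomial in $\bar x_n$.

As an illustration, consider a stationary Ornstein-Uhlenbeck process with $\Delta=n^{-\varkappa}$ and $0<\varkappa<1/2$. Its invariant density at the extremes of the path is $T^{-1+o(1)}$. On an interval containing the path, the rate in (3) is therefore at least $n^{1/2-\varkappa-o(1)}$, which diverges. Part (i) gives $\Delta^{3/8}$ up to logarithms.

## 5 Concluding Remark

Under A1 and A2, the diffusion function can be estimated at a polynomial rate wherever the process has been, and Theorems 1–3 identify the exact cost in the cases stated. The drift admits no such result over $\mathcal P$. For $d=1$ and $a\equiv A$, the drift $M/2$ and a compactly supported perturbation of it give laws at finite Kullback-Leibler distance over the infinite horizon.

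Some questions remain. For $d=1$ and $\gamma=0$, Theorems 1 and 2 hold with every $\vartheta>0$. The minimax error is therefore of smaller order than $(\Delta\Lambda^2)^{s/(2s+2)}$, but we do not determine that order. We do not treat $d\ge2$ with $s>1$, or adaptation to unknown $s$, $L$ and $A$. The least favorable processes in Theorem 3 are nonstationary, so we make no optimality claim for a stationary subclass.

## 6 Appendix

Positive constants $c,C$ do not depend on $n$ or on the law in $\mathcal P$, and $n$ is always taken large. We condition on $X_0$ and take $\sigma=a^{1/2}$, enlarging the probability space if $a$ is degenerate. We write $E_j$ for the expectation given the past at time $j\Delta$, and $\mathcal L$ for the generator.

Let $Z_j:=(X_{j+1}-X_j)/\sqrt\Delta$, and let $z_j$ be the corresponding standardized Brownian increment. The function $a$ is Hölder of order $s\wedge1$, with a constant that is uniform over $\mathcal P$. Hence, conditionally on the past and uniformly, $Z_j$ is sub-Gaussian, $Z_j-\sigma(X_j)z_j\to0$ in $L_4$, and
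$$|E_jZ_j|\le M\sqrt\Delta,\qquad |E_j\xi_j|\le b_n:=C\Delta^{(s\wedge1)/2}=O(\lambda\Delta^c).\tag{9}$$

Let $\mathcal G_j$ be the event that $X$ stays within $\sqrt\Delta\Lambda=o(h)$ of $X_j$ during $[j\Delta,(j+1)\Delta]$. Since $\log n=O(\Lambda)$, the event $\mathcal G:=\bigcap_{j<n}\mathcal G_j$ holds w.h.p. On $\mathcal G$, the path stays within distance $n$ of $X_0$.

For adapted weights $w_j\in[0,1]$ and $0<t\le c$, we have $E_je^{\pm tw_j\xi_j}\le\exp(tb_nw_j+Ct^2w_j^2)$. Markov's inequality and a union bound then give, w.h.p. and simultaneously for any $n^C$ given weight sequences,
$$\Big|\sum_jw_j\xi_j\Big|\le b_n\sum_jw_j+Ct\sum_jw_j^2+C\Lambda/t.\tag{10}$$

Finally, for $d=1$ and $\underline A>0$, apply Itô's formula to $(X-y)^2$. It shows that the expected time to move a small distance $r$ from $y$ is at most $Cr^2$.

### 6.1 Proofs of the Results on the Path

**Proof of Lemma 1.** Let $v$ be supported in $\{|u|\le\varrho\}$, and let $\tau_x$ be the first $j$ with $|U_j|\le\varrho+1$.

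Of the sets $\{\psi=\min\psi\}$ and $\{\psi=\max\psi\}$, consider the one most recently visited by $U_0,\dots,U_j$. Put $\varsigma_j=1$ if it is the first, $\varsigma_j=-1$ if it is the second, and $\varsigma_j=0$ if neither has been visited. An unfinished passage contributes a nonnegative amount, so telescoping gives
$$\sum_{j<n}\varsigma_j[\psi(U_{j+1})-\psi(U_j)]\ge\Pi(x)\operatorname{osc}\psi.\tag{11}$$
On $\mathcal G$, the terms with $j<\tau_x$ vanish, both here and in the sums in (7).

If $\vartheta\ge\gamma+1/(s+1)$, as is always the case for $d\ge2$, put $F\equiv1$. Otherwise $d=1$. In that case choose $[u_0-2r_0,u_0+2r_0]\subset\{v\ne0\}$ with $r_0>0$, and a smooth $\chi:\mathbb R\to[0,1]$ that vanishes near $0$ and equals one on $[r_0,\infty)$. Put
$$F(y):=h+\int_0^{|y-x-hu_0|}\chi(r/h)\,e^{-2Mr/\underline A}\,dr.$$
This function has three properties:

- $\mathcal LF\le0$ where $|y-x-hu_0|\ge r_0h$.
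- The map $u\mapsto\log F(x+hu)$ has uniformly bounded first and second derivatives.
- $F(y)\asymp h+\min\{|y-x|,1\}$.

Let $\rho_j:=\min\{1,\sqrt{T-j\Delta}\}/\Lambda$, and let $\zeta$ be the first $j\ge\tau_x$ with $|X_j-x|\ge\rho_{\tau_x}$. For $j\ge\tau_x$, define
$$D_j:=\frac\lambda2v_j\xi_j+\frac\kappa{\sqrt2}\varsigma_j[\psi(U_{j+1})-\psi(U_j)]+1_{\{j<\zeta\}}\log\frac{F(X_{j+1})}{F(X_j)}.$$
We claim that
$$E_j[1_{\mathcal G_j}e^{D_j}]\le e^{\lambda^2v_j^2/2}.\tag{12}$$

If $v_j=0$, then on $\mathcal G_j$ the value of $\psi$ does not change, and the path stays where $\mathcal LF\le0$. Optional stopping gives (12).

Suppose that $v_j\ne0$. Recall that $U_{j+1}-U_j=\epsilon Z_j$, $\kappa\epsilon=\lambda$ and $\epsilon=o(\lambda)$. Thus $|D_j|\le C\lambda(1+|Z_j|^2)$, and Taylor's formula with (9) gives $E_jD_j=o(\lambda^2)$. Up to $o(1)$ in $L_2$, the variable $D_j/\lambda$ equals
$$\frac{v_j}2\big[(e^\top\sigma(X_j)z_j)^2-e^\top a(X_j)e\big]+\frac{\varsigma_j}{\sqrt2}\nabla\psi(U_j)^\top\sigma(X_j)z_j.$$
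The first term is even in $z_j$ and the second is odd, so they are uncorrelated. Since $a\le I$,
$$E_je^{D_j}\le1+\frac{\lambda^2}4\big(v_j^2+|\nabla\psi(U_j)|^2\big)+o(\lambda^2).$$
This proves (12), because $|\nabla\psi|\le(1-\delta)|v|$ and $|v_j|\ge c$.

Let $S(x)$ be the left side of (7). By (11) and (12), on $\{\tau_x\le n\}$,
$$E_{\tau_x}\Big[1_{\mathcal G}\,e^{S(x)}\frac{F(X_{\zeta\wedge n})}{F(X_{\tau_x})}\Big]\le1.\tag{13}$$

*The case $F\equiv1$.* Cut $[0,T]$ into intervals of length $h^2$. In each of them, the expected number of lattice points within $(\varrho+1)h$ of the path is bounded. Hence $\sum_xP(\tau_x\le n)\le CT/h^2$. By (13), the probability that $\mathcal G$ holds and (7) fails for some $x$ is at most $CTh^{-2}e^{-(1+\delta)\ell}\to0$. Ellipticity has not been used.

*The remaining case.* For dyadic $\tau\in[h^2,\min\{1,T\}]$, the path on $[T-\tau,T]$ has diameter at least $5\sqrt\tau/\Lambda$, except with probability $C/\Lambda^2$. This follows from the exit time bound and Markov's inequality. There are $O(\Lambda)$ such $\tau$. Hence the following event $\mathcal G'$ holds w.h.p.: for each $j$ with $\rho_j\ge h$, the set $\{X_j,\dots,X_n\}$ has diameter at least $2\rho_j$.

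On $\mathcal G'$, the ratio in (13) is at least $c\max\{1,\rho_{\tau_x}/h\}$. The probability that $\mathcal G\cap\mathcal G'$ holds and (7) fails for some $x$ is therefore at most
$$Ce^{-(1+\delta)\ell}\sum_xE\big[\min\{1,h/\rho_{\tau_x}\};\ \tau_x\le n\big].$$
We split this sum according to $T-\tau_x\Delta$.

- The points with $T-\tau_x\Delta>1$ number at most $CT/h$ in expectation, and each has weight at most $h\Lambda$.
- For dyadic $\tau\in[h^2,1]$, those with $T-\tau_x\Delta\in(\tau/2,\tau]$ number at most $C\sqrt\tau/h$ in expectation, and each has weight at most $Ch\Lambda/\sqrt\tau$.
- The remaining points have bounded expected number.

The sum is thus at most $CT\Lambda^2$, and $T\Lambda^2e^{-(1+\delta)\ell}\to0$. □

**Proof of Lemma 2.** With bounded measurable drift and bounded, continuous, elliptic $a$, the martingale problem is well posed and $X$ is strong Markov (Stroock and Varadhan, 1979, Ch. 7). We treat the upper endpoint; the lower one is symmetric.

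Let $y_b$ be the midpoint of bin $b$, and $\tau_b$ its hitting time. Let $\tau_b'$ be the next time at which $|X-y_b|=\omega h/4$. Put $t_*:=h^2\Lambda^{-1/2}$, and call $b$ *fast* if $\tau'_b-\tau_b\le t_*$.

Given the past at $\tau_b$, the probability that $b$ is fast is at most some $p_n\to0$. Each exit side has probability $1/2+O(h)$, by optional stopping and the exit time bound. So, for a large constant $C_1$, each side has probability at least $1/4$ jointly with $t_*<\tau_b'-\tau_b\le C_1h^2$.

Let $\Omega_b:=\{\tau_b'\le T,\ \max_{t\le T}X(t)\le y_b+3Rh\}$. At most $C$ of these events occur. Suppose that $\tau_b\le T-C_1h^2$ and that the path has not exceeded $y_b+3Rh$ by time $\tau_b$. Let $u_\pm$ be the probability that the diffusion started at $y_b\pm\omega h/4$ does not exceed that level during a time $T-\tau_b-t_*$. Such probabilities decrease with the duration. Hence, given the past at $\tau_b$,
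$$P(\Omega_b,\ b\text{ fast})\le p_n\max_\pm u_\pm,\qquad P(\Omega_b)\ge\tfrac14\max_\pm u_\pm.$$
The expected number of $b$ with $\tau_b\in(T-C_1h^2,T]$ is bounded. Consequently,
$$\sum_bP(\Omega_b,\ b\text{ fast})\le4p_n\sum_bP(\Omega_b)+Cp_n\to0.$$

On $\mathcal G$, every usable bin within $2Rh$ of the upper endpoint satisfies $\Omega_b$. If it is not fast, then $N_b\ge t_*/\Delta-2$. □

### 6.2 Proofs of the Upper Bounds

**Proof of Theorem 1.** Take $\eta\le1$. By a finite net of directions, and since $\eta$ is arbitrary, it suffices to bound $|e^\top(\tilde a(x)-a(x))e|$ by $(1+3\eta)\lambda$ for a fixed $e$.

Let $x$ be on the path, and put $K_j:=K((X_j-x)/h)$ and $w_j:=K_jB(X_j)/B(x)$. On $\mathcal G$ we have $\sum w_j>0$. If $K_j>0$, then $\|a(X_j)-a(x)\|\le\lambda(1-K_j)$. So it is enough to prove
$$\Big|\sum w_j\xi_j\Big|\le\lambda\sum w_j(K_j+3\eta).\tag{14}$$

For a small $\omega$, put $\omega_1:=2(\sqrt d\,\omega)^s$ and $K^\circ:=(K-\omega_1)1_{\{K\ge2\omega_1\}}$. Let $x'\in\omega h\mathbb Z^d$ be nearest to $x$, and put $U_j:=(X_j-x')/h$ and $K_j^\circ:=K^\circ(U_j)$. Since $[K]_s\le1$ and $|w_j-K_j|\le Ch$,
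$$0\le K_j^\circ\le\min\{K_j,w_j\},\qquad w_j-K_j^\circ\le3\omega_1.\tag{15}$$
These inequalities hold whenever $|x-x'|\le\sqrt d\,\omega h$.

Apply Lemma 1 with $v=\pm(1+\eta)K^\circ$. For small $\omega$ and small $\delta\le\eta/4$, there is an admissible radial $\psi\ge0$ that is maximal on $\{|u|\le2\sqrt d\,\omega\}$, is supported in a compact subset of $\{K>2\omega_1\}$, and has $\operatorname{osc}\psi\ge(1+\eta/2)I_s/2$. We show that
$$\Big|\sum K_j^\circ\xi_j\Big|\le(1+2\eta)\lambda\sum(K_j^\circ)^2-\frac{\eta\ell}{4\lambda}.\tag{16}$$

Suppose first that $\psi(U_0)=\psi(U_n)=0$. On $\mathcal G$, some $U_j$ lies where $\psi$ is maximal, so $\Pi(x')\ge2$. The third term of (7) is then at least $(1+\eta/2)\ell$, and (16) follows.

Otherwise, note that w.h.p. the path moves by $o(h)$ during the first and the last time intervals of length $h^2\Lambda^{-1/2}$. Throughout one of them $K^\circ_j\ge\omega_1$, so $\lambda^2\sum(K_j^\circ)^2\ge c\Lambda^{3/2}$. This dominates $\ell$, and (16) follows from (7) with its third term dropped.

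Next apply (10) to the weights $w_j-K_j^\circ$, with $t$ a small multiple of $\eta\lambda/\omega_1$. We do this for all $x\in n^{-C}\mathbb Z^d$ within $2n$ of $X_0$, and all lattice points $x'$ with $|x-x'|\le\sqrt d\,\omega h$. The weights are Hölder in $x$, and $|\xi_j|\le2\Lambda^2$ on $\mathcal G$. So, for $C$ large, passing to arbitrary $x$ on the path costs at most $1$. By (15),
$$\Big|\sum(w_j-K_j^\circ)\xi_j\Big|\le\eta\lambda\sum w_j+\frac{C'\omega_1\Lambda}{\eta\lambda}+1,$$
where $C'$ does not depend on $\omega$. For small $\omega$, the last two terms add up to at most $\eta\ell/(4\lambda)$. Adding (16) and using $(K_j^\circ)^2\le w_jK_j\le w_j$ gives (14). □

For Theorem 2 we need a discrete version of (6).

**Lemma 3.** *For every $\eta>0$ there are $R\ge2$ and $\omega\in(0,1/4)$ with the following property. Let $\nu_b$ be probability measures on consecutive intervals of length $\omega$. Let $[g]_s\le1$, and put $\|g\|_\nu:=\omega\sum_b|\nu_b(g)|$.*

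*(i) If the intervals cover $[-R+1,R-1]$ and $\|g\|_\nu\le(1+\eta)I_s$, then $|g(0)|\le1+\eta$.*

*(ii) If they cover $[2\omega,1]$ or $[-1,-2\omega]$, then $|g(0)|\le\max\{1,\|g\|_\nu/\omega\}$.*

**Proof.** Suppose that one of the assertions fails for $R=1/\omega=m$, with counterexamples $g_m$, along a sequence $m\to\infty$. In (ii), after dividing by $\max\{1,\|g_m\|_\nu/\omega\}$, we may assume that $\|g_m\|_\nu\le1/m$ and $|g_m(0)|>1$.

Let $P_m$ be the Taylor polynomial of $g_m$ at zero, of degree $\underline s$. Then $|g_m-P_m|\le C|u|^s$. Suppose that the coefficients of $P_m$ were unbounded. After normalization, a subsequence of $g_m$ would converge locally uniformly to a nonzero polynomial. Since $\|g_m\|_\nu$ is bounded, this polynomial would vanish on an interval, which is impossible.

By the Arzelà-Ascoli theorem, a subsequence therefore converges locally uniformly to some $g$ with $[g]_s\le1$. In (i), we get $\|g\|_1\le(1+\eta)I_s$ and $|g(0)|\ge1+\eta$, contrary to (6). In (ii), $g$ vanishes on $(0,1)$ or on $(-1,0)$, while $|g(0)|\ge1$. This contradicts continuity.

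The same compactness argument works with $\int_0^1|g|$ in place of $\|g\|_\nu$. It shows that $I_s>0$, and that $g,\dots,g^{(\underline s)}$ are bounded whenever $\|g\|_1$ and $[g]_s$ are finite. □

**Proof of Theorem 2.** On $\mathcal G$, every usable bin has $N_b>0$. Let $\bar\xi_b:=\bar Y_b-\nu_b(a)$. We claim that w.h.p., every run of at most $2R/\omega$ consecutive usable bins satisfies
$$\omega\sum_b|\bar\xi_b|\le(1+\eta)I_s\lambda.\tag{17}$$

Suppose that a run violates (17). Truncate $\bar\xi_b/\lambda$ at $\pm(1+\eta)I_s/\omega$, and round it toward zero to a multiple of $\eta I_s/(8R)$. Call the result $v_b$. Then
$$\omega\sum_b|v_b|\ge(1+3\eta/4)I_s,\qquad v_b\bar\xi_b\ge\lambda v_b^2.$$
Take the left end of the run as the lattice point in Lemma 1. The $v_b$ then define a step function $v$ from a finite family that does not depend on $n$.

For each member of this family, fix an admissible nondecreasing $\psi$ with $\operatorname{osc}\psi\ge(1+\eta/2)I_s$. This is possible for a small $\delta<\eta/2$. W.h.p., (7) holds for the whole family.

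There are observations on both sides of the run, so $\Pi\ge1$. Also,
$$\sum_jv_j\xi_j=\sum_bN_bv_b\bar\xi_b\ge\lambda\sum_jv_j^2.$$
The left side of (7) is thus at least $(1+\eta/2)\ell$. This contradiction proves (17).

If $[x-Rh,x+Rh]\not\subset\mathcal R$, Lemma 2 applies to every bin in $\mathcal B(x)$. Use (10) with the bin indicators as weights and $t=\epsilon\Lambda^{3/4}$. It gives
$$|\bar\xi_b|\le b_n+C\epsilon\Lambda^{3/4}=O(\lambda\Lambda^{-1/4}).$$
Hence, w.h.p., $f=a$ satisfies the constraints in (8) for every $x$.

If $f_1$ and $f_2$ satisfy these constraints, then $g(u):=(f_1-f_2)(x+hu)/(2\lambda)$ has $[g]_s\le1$ and $\|g\|_\nu\le\varepsilon(x)/\lambda$. By the exit time bound, $\mathcal R$ has length at least $4h$ w.h.p. So Lemma 3(i) applies when $[x-Rh,x+Rh]\subset\mathcal R$, and Lemma 3(ii) applies otherwise. In both cases $|g(0)|\le1+\eta$. Finally, on $\mathcal G$ the whole path lies within $\omega h$ of $\mathcal R$. □

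**Proof of Theorem 4.** Multiply $\mu$ and $\sigma$ by a smooth cutoff with values in $[0,1]$ and uniformly bounded derivatives. Take it equal to one on $[-\bar x_n-\frac12,\bar x_n+\frac12]$ and to zero outside $[-\bar x_n-1,\bar x_n+1]$. By pathwise uniqueness, the new solution coincides with $X$ on $[0,T]$ with probability tending to one.

Change time so that the sampling interval is $\Delta':=\Gamma_n\Delta$. The new coefficients satisfy A1 and A2 with $A=M=1$, $\underline A=0$ and a constant $L$ that depends only on $s$. The span is $n\Delta'\ge1$, and $\log(1/\Delta')\asymp\log n$. Along subsequences, the asymptotic scheme holds with $\gamma\le1/c_1$.

Take $\vartheta=1+1/c_1$ and $\eta=1$. Lemma 1 holds without ellipticity, and so does (17). Use (8) with $\varepsilon(x)=2I_s\lambda$ for every $x$. Since $\sigma>0$, the range of $X$ over $[0,1]$ is almost surely nondegenerate, so $\mathcal R$ has length at least $4h$ with probability tending to one.

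By (17) and Lemma 3(ii), with probability tending to one, each $\mathcal I(x)$ contains the true value and has length at most $C\lambda$. In the original units, this length is $O(\Gamma_n(\Gamma_n\Delta\log^2n)^{s/(2s+2)})$.

For $x$ within $\omega h$ of $\mathcal R$, let $\check a(x)$ be the point of $\mathcal I(x)$ nearest to $\bar a(x)$, or the midpoint if $\bar a(x)$ is undefined. Elsewhere, or if $\mathcal I(x)$ is empty, put $\check a=\bar a$. Both assertions follow. □

### 6.3 Proof of the Lower Bound

**Lemma 4.** *Let $\mu$ be constant with $|\mu|\le M$. Let $\frac12I\le a\le I$, with Lipschitz constant $L'$. For $\Delta\le1$ and $X(0)=x$, the total variation distance between the law of $X(\Delta)$ and $N(x+\mu\Delta,\Delta a(x))$ is at most $CL'\sqrt\Delta$.*

**Proof.** Let $\varphi_\Sigma$ be the $N(0,\Sigma)$ density. For continuous $f$ with $|f|\le1$, put
$$u(t,y):=\int f(z)\,\varphi_{ra(z)}(z-y-r\mu)\,dz,\qquad r:=\Delta-t.$$
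Then $u$ is bounded, and $u(t,\cdot)\to f$ locally uniformly as $t\uparrow\Delta$. Moreover,
$$|(\partial_t+\mathcal L)u|\le\frac12\int\big|\operatorname{tr}\big[(a(y)-a(z))\nabla_y^2\varphi_{ra(z)}(z-y-r\mu)\big]\big|\,dz\le CL'r^{-1/2}.$$
Itô's formula gives $|Ef(X(\Delta))-u(0,x)|\le CL'\sqrt\Delta$. Replacing $a(z)$ by $a(x)$ in $u(0,x)$ changes it by at most $CL'\sqrt\Delta$, because $|\varphi_{\Delta a(z)}-\varphi_{\Delta a(x)}|\le CL'|z-x|\varphi_{C\Delta I}$. □

**Proof of Theorem 3.** It suffices to treat $d\in\{1,2\}$. For $d>2$, append independent Brownian coordinates, which carry no information.

*Step 1: the prior.* There is an even $\phi\in C_c^\infty(\mathbb R)$ with
$$[\phi]_s\le1,\qquad\phi(0)>1-\eta,\qquad\|\phi\|_1<I_s.$$
To obtain it, symmetrize a near-minimizer of (5), multiply by a slowly varying cutoff, and mollify. The derivatives up to order $\underline s$ are bounded, so the cutoff increases the seminorm by an arbitrarily small amount. Normalize the seminorm to at most one. Then replace the resulting $g$ by $cg(\cdot/c^{1/s})$, with a fixed $c\in(1-\eta,1)$.

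Choose $\omega\in(0,1)$ with $\phi>1-\eta$ on $[-\omega,\omega]$. Choose $\varrho\ge1$ such that $\phi$ is supported in $[-\varrho,\varrho]$ and $2\|\phi^{(\underline s)}\|_\infty\le\varrho^{s-\underline s}$, and put $H:=\varrho h$.

Partition $\mathbb R^d$ into cubical *cells* of side $10H$, with centers $x_k$. Let $O_k$ be the closed ball of radius $2H$ about $x_k$. For independent uniform signs $\theta_k$, put
$$a_\theta(x):=a_0I+\lambda\sum_k\theta_k\,\phi(|x-x_k|/h)\,e_1e_1^\top,\qquad a_0:=1-\lambda\|\phi\|_\infty.$$
Take $\mu\equiv M$ if $d=1$, and $\mu\equiv0$ if $d=2$. Let $X_0$ be a corner of a cell. For large $n$, all these laws belong to $\mathcal P$, and $a_\theta$ has Lipschitz constant at most $C\lambda/h$. Probabilities now include the prior.

*Step 2: reduction to one rule.* Let $V$ be the set of $k$ such that some $|X_j-x_k|\le\omega h$. An estimator with $\mathcal E(\hat a)\le(1-\eta)\lambda$ recovers $\theta_k$ for every $k\in V$.

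Consider a modified Markov chain. From a point of $O_k$, it moves with the transition density $p_{k,\theta_k}$ of the diffusion that has only bump $k$. From any other point, it moves as the diffusion without bumps. The coefficients used agree with $a_\theta$ within distance $H$ of the starting point. So the laws of the two samples differ in total variation by at most $Cne^{-c/\epsilon^2}\to0$.

In the modified chain the likelihood factorizes over $k$. The probability of recovering all signs in $V$ is thus maximized by the rule
$$\hat\theta_k=1\iff\prod_{j<n:\,X_j\in O_k}p_{k,+}(X_j,X_{j+1})\ge\prod_{j<n:\,X_j\in O_k}p_{k,-}(X_j,X_{j+1}).\tag{18}$$
It remains to show that, for the diffusion itself, (18) errs for some $k\in V$ with probability tending to one.

*Step 3: one trial.* Start at any point of cell $k$, with the other signs fixed, and put $U_j:=(X_j-x_k)/h$. Let $\bar u:[0,t_0]\to\mathbb R^d$ run straight from $U_0$ to $0$, and then straight to $4\varrho e_1$, at speed $\sqrt{(\phi(|\bar u|)^2+\delta^2)/2}$. For fixed $\delta>0$ we have $t_0\asymp1$. If $\delta$ is small, there is a $c_0>0$ such that
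$$\int_0^{t_0}\Big(\frac{\phi(|\bar u|)^2}4+\frac{|\bar u'|^2}2\Big)dt\le\frac{\|\phi\|_1}{\sqrt2}+C\delta\le(1-2c_0)\frac{I_s}{\sqrt2}.\tag{19}$$

A *trial* consists of the next $m:=\lceil t_0/(\kappa\epsilon^2)\rceil$ steps. Let $P_\pm$ be its laws for $\theta_k=\pm1$. Let $\mathcal A$ be the event that some $|U_j|\le\omega$ and that $|U_m-4\varrho e_1|\le\varrho$. We claim that, uniformly in the starting point and in the other signs,
$$\int_{\mathcal A}\min\{dP_+,dP_-\}\ge2p,\qquad p:=e^{-(1-c_0)\ell}.\tag{20}$$

Let $Q$ be the law under which $U_j=\bar u(jt_0/m)+\epsilon\sqrt{a_0}\sum_{i<j}z_i$, with independent standard normal $z_i$. Since $m\epsilon^2\to0$, the path $U$ follows $\bar u$ up to $o_p(1)$. In particular, $Q(\mathcal A)\to1$.

Write $f$ for the one-step density under $Q$, $p_\pm$ for the true one-step densities, and $f_\pm$ for their normal approximations from Lemma 4. Under $f_\pm$, a step of $U$ has covariance $\epsilon^2a_0(I+\alpha_je_1e_1^\top)$, where $\alpha_j=O(\lambda)$. Near the curve $\bar u$, we have $\alpha_j=\pm\lambda\phi(|U_j|)/a_0$. Let $\beta_j$ be the difference of the means under $f$ and $f_\pm$, divided by $\epsilon\sqrt{a_0}$. Then $\beta_j=O(\lambda)$, and the drift $\mu$ contributes only $O(\sqrt\Delta)=o(\lambda)$ to it.

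Direct calculation shows that $\log(f/f_\pm)=O(\lambda(1+|z_j|^2))$, with conditional $Q$-mean
$$\alpha_j^2/4+|\beta_j|^2/2+O(\lambda^3).$$
The conditional variances add up to $O(m\lambda^2)=O(\kappa)$. The conditional means add up to at most $\kappa$ times the integral in (19), plus $o_p(\kappa)$. Hence, for both signs, under $Q$,
$$\sum_{j<m}\log(f/f_\pm)\le(1-2c_0)\ell+o_p(\ell).\tag{21}$$

Let $r_j:=\min\{1,p_+/f_+\}\min\{1,p_-/f_-\}$, evaluated at step $j$. By Lemma 4, $\int(f_\pm-p_\pm)_+\le C\lambda\epsilon$. Also, $f\le2f_\pm$ when $|z_j|\le\Lambda$. The conditional $Q$-mean of $1-r_j$ is therefore at most $C\lambda\epsilon$. Since $m\lambda\epsilon=O(1)$, we obtain $E_Q\prod_jr_j\ge c$.

The left side of (20) is at least
$$E_Q\Big[1_{\mathcal A}\prod_jr_j\cdot\min_\pm\prod_j\frac{f_\pm}f\Big].$$
Now (20) follows from (21), $Q(\mathcal A)\to1$ and $0\le\prod_jr_j\le1$.

*Step 4: repeated attempts.* Call $k$ *fresh* as long as the continuous path has not met $O_k$. By pathwise uniqueness, changing fresh signs does not change the path so far. The fresh signs are therefore independent and uniform, given that path and the non-fresh signs.

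Whenever no attempt is in progress and an observation falls in a cell with fresh $k$, begin an *attempt* by running a trial. The trial *misleads* if $\mathcal A$ occurs and rule (18), applied to the steps of the trial, gives $-\theta_k$. By (20), this has conditional probability at least $p$.

If the trial does not mislead, the attempt ends. If it misleads, a *wait* begins. The wait fails, and the attempt ends, when the path returns to $O_k$. Success is defined as follows.

- For $d=1$, the wait succeeds if the path never returns.
- For $d=2$, it succeeds if the path first reaches distance $R_1:=\sqrt T\Delta^{\delta'}$ from $x_k$, where $\delta'>0$ is small and fixed.

We stop at the first success, letting the process run beyond $T$ if necessary.

Suppose that each wait succeeds with conditional probability at least $q$. Suppose also that the number of cells it visits, counted only when it fails, has conditional mean at most $w$. The expected numbers of trials and of waits are then at most $1/(pq)$ and $1/q$. A trial lasts $O(h^2)$, so it visits $O(1)$ cells in expectation. The total number $J$ of cells visited during trials and failed waits thus satisfies
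$$EJ\le\frac C{pq}+\frac wq.\tag{22}$$

On $\mathcal G$, each $k$ is fresh when an observation first falls in its cell. So, if no successful attempt has begun by time $T/2$, every cell that contains an observation by that time is counted in $J$.

Suppose that, with probability tending to one, there are at least $N_*$ such cells, and that $EJ=o(N_*)$. Then, with probability tending to one, a successful attempt begins by $T/2$, and its trial ends before $T$. If the path does not return to $O_k$ before $T$, the only factors in (18) come from this trial. Then $k\in V$ and $\hat\theta_k=-\theta_k$, as required. We now verify these conditions.

*Step 5: the case $d=1$.* A wait starts between $H$ and $3H$ to the right of the endpoint $y:=x_k+2H$ of $O_k$. The derivative of the scale function at $y+u$, normalized to one at $y$, lies between $e^{-4Mu}$ and $e^{-2Mu}$. Hence $q\ge ch$.

The probability of reaching $y+u$ before $y$ is at most $Ch/\min\{u,1\}$. The probability of returning from $y+u$ is at most $e^{-2Mu}$. Integrating their product over $u\ge h$ shows that a failed wait covers an expected distance of at most $Ch\Lambda$. So $w\le C\Lambda$.

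Since $T\to\infty$, we have $X(T/2)-X_0\ge MT/4$ with probability tending to one, and we may take $N_*=cT/h$. By (22),
$$EJ\le C(p^{-1}+\Lambda)/h=o(T/h),$$
because $p^{-1}=T^{1-c_0+o(1)}$ and $\gamma>0$. A successful wait never returns, so this case is complete.

*Step 6: the case $d=2$.* Put $\beta:=1/\Lambda$, so that $\lambda=o(\beta)$. For $\Phi_t(y):=(t^2+|y-x_k|^2)^{\beta/2}$, with $t\in\{0,h\}$ and $r:=|y-x_k|$,
$$\mathcal L\Phi_t=\frac\beta2(t^2+r^2)^{\beta/2-1}\Big[a_0\frac{2t^2+\beta r^2}{t^2+r^2}+O(\lambda)\Big]\ge0,\tag{23}$$
where $r>0$ if $t=0$.

Take $t=0$. By optional stopping, the path started at radius $r$ reaches radius $r'>r$ before $O_k$ with probability at least
$$\frac{r^\beta-(2H)^\beta}{(r')^\beta-(2H)^\beta}.\tag{24}$$
With $r\ge3H$ and $r'=R_1$, this gives $q\ge c/\Lambda$. A failed wait stays within distance $R_1$ of $x_k$, so $w\le CT\Delta^{2\delta'}h^{-2}$.

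Take $t=h$. On cell $k$, we have $\mathcal L\Phi_h\ge c\beta h^{-2}$. Starting in that cell, $E\Phi_h(X(T))\le C$. The expected time spent in the cell up to $T$ is therefore at most $Ch^2\Lambda$.

Let $T_k$ be the time spent in cell $k$ during $[0,T/2]$. The Markov property gives $E\sum_kT_k^2\le CTh^2\Lambda$, while $\sum_kT_k=T/2$. By the Cauchy-Schwarz and Markov inequalities, the path visits at least $9Th^{-2}\Lambda^{-2}$ cells with probability tending to one. On $\mathcal G$, each of them contains an observation made by time $T/2$ or is adjacent to a cell that does. So we may take $N_*=Th^{-2}\Lambda^{-2}$.

Since $p^{-1}=(Th^{-2})^{1-c_0+o(1)}$, (22) gives
$$EJ\le C\Lambda p^{-1}+C\Lambda T\Delta^{2\delta'}h^{-2}=o(N_*).$$

It remains to bound the probability of a return after a success. The path reaches radius $R_2:=\sqrt T\Delta^{-\delta'}$ within a further time $T$ with probability $o(1)$. By (24), it meets $O_k$ before that radius with probability at most
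$$\frac{1-e^{-2\delta'}}{1-(2H/R_2)^\beta}\le C\delta',$$
where $C$ does not depend on $\delta'$. Thus rule (18) is correct on all of $V$ with probability at most $C\delta'+o(1)$. Since $\delta'$ is arbitrary, this probability tends to zero, and Step 2 completes the proof. □
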